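# On the Margin VC Dimension of the k-Monotone Choquet Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold classifiers based on the Choquet integral of $m$ attributes have exponential VC dimension, despite their monotonicity. With a margin $\gamma$, the dimension becomes polynomial if the underlying capacity is monotone of every order. This paper asks which order of monotonicity is needed. We show that no fixed order suffices: for every fixed $k$ and every fixed margin $0<\gamma<1/2$, the dimension for $k$-monotone capacities is $2^{\Theta(m)}$. The proof combines a new construction of $k$-monotone functions with a known agreement theorem for high-dimensional expanders. We also show that the dimension is polynomial in $m$ and $1/\gamma$ if and only if $k$ grows linearly with $m$.

## 1 Introduction

The Choquet integral is a standard aggregation function in decision theory [1]. It is also used in machine learning, where it combines interaction between attributes with a guarantee of monotonicity [2]. One might hope that this guarantee protects against over-fitting. Hüllermeier and Fallah Tehrani [3] showed, however, that the VC dimension of the resulting classifiers lies between $\binom{m}{\lfloor m/2\rfloor}$ and $2^m$. They remarked that so much flexibility was not obvious in view of the constraints.

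Ordinary monotonicity is only the first level of Choquet's hierarchy of $k$-monotone capacities [4, 5]. The second level consists of the convex capacities, and the last one of the belief functions. The capacities constructed in [3] are already belief functions, but their margin is exponentially small. This is unavoidable, because a belief function can be approximated uniformly by sampling polynomially many focal sets [6]. In contrast, the matroids of Balcan and Harvey [7] show that convex capacities shatter superpolynomially many instances with a large margin. Their construction uses minima and truncations, which do not preserve higher orders, and we know of no comparable result for $k\ge3$.

This leads to the following question: How much monotonicity makes the Choquet integral learnable? We give two answers.

- No fixed order removes the exponential growth, even at an almost maximal margin. For all $k$ and $\varepsilon>0$, there are $2^{\Omega(m)}$ binary instances on which a $k$-monotone integral can be made either $0$ or at least $1-\varepsilon$, in any pattern (Theorem 1). The implied constant depends on $k$ and $\varepsilon$.
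- At margin $\gamma$, at most $m\gamma^{-O(m/k)}$ instances can be shattered. A bound polynomial in $m$ and $1/\gamma$ holds exactly when $k=\Omega(m)$ (Theorem 2).

The first result is the main one. Perturbing a smooth capacity gives only a margin $e^{-O(k)}$. To get a margin close to $1/2$, we arrange that the only relevant sets are those explained by a few words of an error-correcting code. This step uses the agreement theorems of [8–10]. On such sets, we raise the order of monotonicity one step at a time.

Sections 2 and 3 contain the definitions. Sections 4 and 5 supply the analytic and the combinatorial part of the construction. The theorems are proved in Section 6, and Section 7 concludes.

## 2 The Discrete Choquet Integral

### 2.1 Higher-Order Monotonicity

Let $X$ be a set of $m$ attributes. A *capacity* is a monotone function $\mu:2^X\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(X)=1$. For a set function $f$ and disjoint sets $A,I$, put
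$$\Delta_If(A)=\sum_{B\subseteq I}(-1)^{|I\setminus B|}f(A\cup B).$$
We call $f$

- *$k$-monotone* if $\Delta_If\ge0$ for $1\le|I|\le k$;
- *$k$-alternating* if $(-1)^{|I|-1}\Delta_If\ge0$ for $1\le|I|\le k$;
- *$k$-decreasing* if $(-1)^{|I|}\Delta_If\ge0$ for $0\le|I|\le k$.

For capacities, the first two notions agree with the usual definitions by inclusion–exclusion inequalities [1, 5]. The $m$-monotone capacities are the belief functions. A nonnegative $\mu$ is $k$-monotone if and only if $A\mapsto\mu(X\setminus A)$ is $k$-decreasing.

We use the same terms for $C^k$ functions, with the mixed partial derivative $\partial_I$ in place of $\Delta_I$. Differences are integrals of derivatives, and derivatives of the multilinear extension are averages of differences. Sign conditions therefore pass between the two settings. We need three classical rules [4, 11].

**(R1)** A product of $k$-decreasing functions is $k$-decreasing, by the Leibniz rule.

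**(R2)** If $r$ is $k$-alternating and $(-1)^i\rho^{(i)}\ge0$ for $0\le i\le k$, then $\rho(r)$ is $k$-decreasing. Indeed, all terms have the same sign in the chain rule
$$\partial_I\rho(r)=\sum_{\Pi}\rho^{(|\Pi|)}(r)\prod_{I'\in\Pi}\partial_{I'}r, \tag{1}$$
where $\Pi$ runs over the partitions of $I$. From now on, $\rho(z)=(1-z)_+^{k+1}$.

**(R3)** If $r$ is $k$-alternating and the map $E$ preserves unions, then $r\circ E$ is $k$-alternating. To see this, telescope each increment by a set into increments by single elements.

Taking $r$ additive and nonnegative in (R3) gives the *coverage functions*, which are alternating of every order.

### 2.2 The Choquet Integral

For $\boldsymbol x\in[0,1]^m$, the Choquet integral is
$$\mathcal C_\mu(\boldsymbol x)=\int_0^1\mu(\{i:x_i>\tau\})\,d\tau. \tag{2}$$
Its value at the indicator vector of a set $A$ is $\mu(A)$.

## 3 The Margin VC Dimension

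As in [3], an instance is classified by comparing $\mathcal C_\mu(\boldsymbol x)$ with a threshold. We measure flexibility by the following variant of the fat-shattering dimension [12].

**Definition 1.** *Let $1\le k\le m$ and $0<\gamma<1/2$. A set $\mathcal D\subseteq[0,1]^m$ is $\gamma$-shattered if, for every $\mathcal P\subseteq\mathcal D$, there are a $k$-monotone capacity $\mu$ and $\beta\in[0,1]$ such that $\mathcal C_\mu\ge\beta+\gamma$ on $\mathcal P$ and $\mathcal C_\mu\le\beta-\gamma$ on $\mathcal D\setminus\mathcal P$. The largest size of such a set is denoted by $VC_\gamma(m,k)$.*

By [3], $VC_\gamma(m,k)\le2^m$. The dimension gives a lower bound on sample size in the usual way. Take the uniform distribution on $\mathcal D$ and a random $\mathcal P$. Any learner that sees at most $|\mathcal D|/2$ class labels then has expected error at least $1/4$, although the classes are separable with margin $\gamma$.

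## 4 Separating Nearly Disjoint Regions

A *$\delta$-system* consists of a finite set $\Omega$ with positive weights $\omega_a$, and finitely many *regions* $T_j\subseteq\Omega$ such that
$$\omega(T_j)=1,\qquad \omega(T_j\cap T_{j'})\le\delta\quad(j\ne j').$$
Write $T_J=\bigcup_{j\in J}T_j$. A vector $w$ with $0\le w_a\le\omega_a$ is *$K$-admissible* if $w(\Omega\setminus T_J)\le\delta$ for some $J$ with $|J|\le K$. We identify a subset of $\Omega$ with the restriction of $\omega$ to it. Admissibility is preserved when $w$ decreases.

**Proposition 1.** *For all positive integers $k,K$ and all $0<\xi<1$, the following holds if $\delta>0$ is sufficiently small. For every $\delta$-system and every set $P$ of indices, there is a $k$-alternating function $r_P\ge0$ on the $K$-admissible sets such that*
$$r_P(\emptyset)\le\xi,\qquad r_P(T_j)\le\xi\ \ (j\notin P),\qquad r_P(T_j)\ge1-\xi\ \ (j\in P).$$

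The point is that $\delta$ does not depend on the number of regions.

In this section, functions are $C^k$ on a neighborhood of the admissible vectors. All estimates and sign conditions refer to an admissible $w$, with any associated set $J$, and to $1\le|I|\le k$. The letter $C$ denotes constants depending only on $k$ and $K$. Put
$$u_j=w(T_j),\qquad z_a=\max\{u_j:a\in T_j\},$$
with $\max\emptyset=0$. Then $w(\Omega)\le K+1$, and $u_j\le(K+1)\delta$ for $j\notin J$.

We first construct a bounded function with large derivatives in all coordinates for which $z_a$ is small. It will absorb terms of the wrong sign.

**Lemma 1.** *Let $t>(K+1)\delta$. There is a $k$-alternating function $B_t$ with $0\le B_t\le C$ and*
$$\prod_{a\in I}\frac{\mathbb I(z_a\le t)}{t}\le|\partial_IB_t|\le C\prod_{a\in I}\frac{\mathbb I(z_a\le Ct)}{t}. \tag{3}$$
*There are also functions $\pi_L\ge0$, indexed by sets of indices, which sum to $1$ and satisfy the upper bound in (3). The function $\pi_L$ vanishes near $w$ unless $\{j:u_j>Ct\}\subseteq L\subseteq J$.*

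*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $M=7K+2$, and let $x\in(0,1)$ be chosen below. Define
$$y_L=M-4|L|-\frac{w(\Omega\setminus T_L)}t,\qquad
G_L=x^{|L|}(y_L)_+^{k+1}\prod_{j\in L}\psi\left(\frac{w(T_j\setminus T_{L\setminus\{j\}})}t\right),$$
and $G=\sum_LG_L$. If $L\not\subseteq J$, then $G_L$ vanishes near $w$. Thus at most $2^K$ terms matter, and each satisfies
$$|\partial_IG_L|\le C_0x^{|L|}t^{-|I|},$$
where $C_0\ge1$ depends only on $k$ and $K$.

Let $H=\{j:u_j>3t\}\subseteq J$, and consider $L\subseteq J$. For $j\in L\cap H$, the argument of $\psi$ is at least $(u_j-K\delta)/t>2$. Hence, near $w$, the term $G_L$ does not depend on the coordinates in $T_{L\cap H}$. If some $j\notin L$ has $u_j>(M+1)t$, then $y_L<0$, and $G_L$ vanishes near $w$. Together, these facts show that $\partial_IG_L=0$ whenever some $a\in I$ has $z_a>(M+1)t$.

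If $L\subseteq H$, then $(-1)^{|I|}\partial_IG_L\ge0$. This quantity is at least $x^{|L|}t^{-|I|}$ when $y_L\ge1$ and $I\cap T_L=\emptyset$.

Now suppose that $L\not\subseteq H$ and $\partial_IG_L\ne0$, and put $L'=L\cap H$. Then $I\cap T_{L'}=\emptyset$ and $y_L>0$. Each removed region has $u_j\le3t$, so
$$y_{L'}\ge y_L+|L\setminus L'|\ge1.$$
Consequently, $|\partial_IG_L|\le C_0x\,|\partial_IG_{L'}|$. With $x=2^{-K-1}/C_0$, summation gives
$$(-1)^{|I|}\partial_IG\ge\frac12\sum_{L\subseteq H}|\partial_IG_L|\ge\frac12|\partial_IG_H|.$$

Finally, $y_H\ge M-4K-(3K+1)=1$, so $x^K\le G\le2^KM^{k+1}$. The functions
$$B_t=2x^{-K}(2^KM^{k+1}-G),\qquad \pi_L=G_L/G$$
have the stated properties. ∎

*Proof of Proposition 1.* We use scales $t_0<\dots<t_k<1$ with $t_i=t_{i+1}^2$, and assume $\delta\le t_0/(K+2)$. The number $t_k$ is chosen at the end. For $\Lambda\ge1$, put
$$\kappa_a^{i,\Lambda}=\sum_{l=0}^i\frac{\mathbb I(z_a\le\Lambda t_l)}{t_l},\qquad \kappa_I^{i,\Lambda}=\prod_{a\in I}\kappa_a^{i,\Lambda},$$
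where an empty product equals $1$.

Let $B^{i,\Lambda}$ be a sufficiently large constant multiple of $1-\exp(-\sum_{l\le i}B_{\Lambda t_l})$. By (1) and (3), it is $k$-alternating and satisfies
$$0\le B^{i,\Lambda}\le\Lambda',\qquad \kappa_I^{i,\Lambda}\le|\partial_IB^{i,\Lambda}|\le\Lambda'\kappa_I^{i,\Lambda'}, \tag{4}$$
where $\Lambda'$ depends only on $k,K,\Lambda$. The lower bound comes from the partition into singletons.

We show by induction on $i=0,\dots,k$ that there is $\Lambda=\Lambda_i\ge2$, depending only on $k$ and $K$, such that every $P$ has a function $r_P\ge0$ with the following properties.

(a) $\big|r_P-\sum_{j\in P\cap J}u_j\big|\le\Lambda t_i$.

(b) $r_P$ is $i$-alternating.

(c) $\partial_Ir_P=0$ if $I$ meets a region $T_j$ with $j\notin P$ and $u_j>\Lambda t_i$.

(d) $|\partial_Ir_P|\le\Lambda\big(t_i\kappa_I^{i,\Lambda}+\sum_{a\in I}\kappa_{I\setminus\{a\}}^{i,\Lambda}\big)$.

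We use one elementary estimate. If $\tau\ge t_0$, and $N\subseteq J\setminus P$ contains every $j\notin P$ with $u_j>\tau$, then the bound on the intersections gives
$$\Big|w(\Omega\setminus T_N)-\sum_{j\in P\cap J}u_j\Big|\le C\tau. \tag{5}$$

*The case $i=0$.* With the functions $\pi_L$ at scale $t_0$, set
$$r_P=\sum_L\pi_L\,w(\Omega\setminus T_{L\setminus P}).$$
Property (a) follows from (5), (b) is vacuous, and (c) follows from Lemma 1. For (d), apply the Leibniz rule. Terms in which a linear factor is differentiated give the sum in (d). In the other terms, we may subtract $\sum_{j\in P\cap J}u_j$ from each linear factor, because $\sum_L\partial_I\pi_L=0$. Then (5) supplies the factor $t_0$.

*The induction step.* Write $t=t_i$, $t'=t_{i+1}$ and $\kappa=\kappa^{i+1,\Lambda}$, and assume $\Lambda t\le t'$. Implied constants depend only on $k,K,\Lambda$. For $a\in\Omega$, define
$$Q(a)=\{j\notin P:a\in T_j\},\qquad \theta_a=\rho(r_{Q(a)}/t'),\qquad v_a=\max_{j\in Q(a)}u_j.$$
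The factor $\theta_a$ switches $a$ off once a region through $a$, with index outside $P$, has acquired enough mass.

If $\partial_I\theta_a\ne0$, then (c) and (1) imply that $z_b\le\max(v_a,\Lambda t)$ for all $b\in I$. We distinguish three cases.

1. If $v_a>2t'$, then $r_{Q(a)}>t'$ by (a). So $\theta_a$ vanishes near $w$.
2. Let $\Lambda t<v_a\le2t'$. If $\partial_I\theta_a\ne0$, then $\kappa_b\ge1/t'$ for all $b\in I$. By (d), $\partial_{I'}r_{Q(a)}=O(t'\kappa_{I'})$ for all nonempty $I'\subseteq I$. Hence $\partial_I\theta_a=O(\kappa_I)$. The elements in this case have total $w$-mass at most $2Kt'$.
3. Let $v_a\le\Lambda t$. The same argument applies with $\kappa_b\ge1/t$ and gives $\partial_I\theta_a=O((t/t')\kappa_I)=O(t'\kappa_I)$. Also, $\theta_a=1-O(t')$ by (a).

It follows that
$$\Big|\sum_aw_a\partial_I\theta_a\Big|\le C_1t'\kappa_I \tag{6}$$
for a constant $C_1$. Define the new function by
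$$r'_P=\sum_aw_a\theta_a+C_1t'B^{i+1,\Lambda}.$$
Its derivatives are
$$\partial_Ir'_P=\sum_{a\in I}\partial_{I\setminus\{a\}}\theta_a+\Big(\sum_aw_a\partial_I\theta_a+C_1t'\partial_IB^{i+1,\Lambda}\Big). \tag{7}$$
Each $\theta_a$ is $i$-decreasing by (R2), so the first sum has sign $(-1)^{|I|-1}$ for $|I|\le i+1$. The bracket has the same sign by (4) and (6). This proves (b).

The three cases give $r'_P=w(\{a:v_a\le\Lambda t\})+O(t')$, so (a) follows from (5). They also give (d), by (4), (6) and (7).

For (c), let $b\in I\cap T_j$, where $j\notin P$ and $u_j>\max(\Lambda,\Lambda')t'$. Every term of (7) involving a derivative with respect to $w_b$ vanishes. The remaining term $\partial_{I\setminus\{b\}}\theta_b$ vanishes by case 1. A sufficiently large $\Lambda_{i+1}$ completes the induction.

The constants $\Lambda_i$ do not depend on the scales. We can therefore choose $t_k$ with $\Lambda_it_k\le\xi$ for all $i$, which also ensures $\Lambda_it_i\le t_{i+1}$. At $i=k$, apply (a) with $J=\emptyset$ and with $J=\{j\}$. ∎

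## 5 Codes on High-Dimensional Expanders

We next construct a coverage function that is small on exponentially many chosen sets, and large wherever Proposition 1 does not apply.

In a $d$-uniform hypergraph on a vertex set $V$, an *$i$-face* is an $i$-subset of a hyperedge. A *random $i$-face* is a uniform $i$-subset of a uniform hyperedge. We write $\operatorname{dist}$ for relative Hamming distance. The following result is known.

**Fact 1.** *For every $0<\zeta<1$ there is $0<\eta<1$ with the following property. For every $\lambda>0$, there are a square $\ell\ge1/\lambda$, an integer $d\ge\ell^2/\zeta$, and a sequence of regular $d$-uniform hypergraphs of fixed degree. Their numbers of vertices tend to infinity with bounded consecutive ratios, and each of them satisfies (S) and (T).*

*(S) Let $1\le i\le i'\le\ell$, and let $\varphi$ be a real function on the $i$-faces. Its average over the $i$-subsets of a random $i'$-face has variance at most $(i/i'+\lambda)\operatorname{Var}\varphi$.*

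*(T) Let $\Sigma$ be any finite alphabet, and let $F(s):s\to\Sigma$ be given for every $\ell$-face $s$. In a random hyperedge, choose random $\ell$-subsets $s,s'$ with $|s\cap s'|=\sqrt\ell$. Suppose that $F(s)$ and $F(s')$ agree on $s\cap s'$ with probability at least $\zeta$. Then some $f:V\to\Sigma$ satisfies $\operatorname{dist}(F(s),f|_s)\le\zeta$ with probability at least $\eta$.*

Bounded-degree agreement theorems of this kind are due to Bafna, Lifshitz and Minzer [8] and to Dikstein, Dinur and Lubotzky [9]. We use the version of O'Donnell and Singer [10, Theorems 1.1 and 3.21, Definition 2.1]. The degrees and sizes are described in [10, Section 2.1.1]. These hypergraphs are Kaufman–Oppenheim complexes [13], whose links have second eigenvalue tending to zero as the underlying prime grows. Property (S) is then the standard bound for down-up walks [14, 15].

**Proposition 2.** *Let $K_1$ be a positive integer, $K=2K_1+1$, and $0<\delta\le1/(2K)$. There is $c>0$ such that, for all large $m$, there are a set $Y$ with $|Y|\le m$, a $\delta$-system on a set $\Omega$, a union-preserving map $E:2^Y\to2^\Omega$, and a coverage function $\operatorname{cost}$ on $2^Y$ with the following properties.*

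1. *For at least $2^{cm}$ indices $j$, there is $S_j\subseteq Y$ with $E(S_j)=T_j$.*
2. *Each $S_j$ and each singleton has cost at most $3$.*
3. *If $\operatorname{cost}(A)\le K_1$, then $E(A)$ is $K$-admissible.*

*Proof.* Let $p=\lceil16/\delta\rceil$, and choose $\zeta>0$ so that
$$p\sqrt{2\zeta K_1}+98p\zeta K_1\le\delta. \tag{8}$$
Take $\eta$ from Fact 1, put $\lambda=\eta\zeta^2/(4p)$, and consider one of the resulting hypergraphs, with $n$ vertices. Below, $s$ denotes an $\ell$-face and $t$ a $p$-face.

Let $\varphi$ be a $[0,1]$-valued function on the $i$-faces, where $i\le p$, and let $\bar\varphi(s)$ be its average inside $s$. By (S) and Cauchy–Schwarz, every set $\mathcal W$ of $\ell$-faces of probability at least $\eta/2$ satisfies
$$\big|\mathbf E[\bar\varphi(s)\mid s\in\mathcal W]-\mathbf E\varphi\big|\le\sqrt{2(p+1)\lambda/\eta}\le\zeta. \tag{9}$$

*The code.* We use a Tanner code [16, 17]. Form a multigraph on $V$ with one edge for each hyperedge and each pair of its vertices. It is regular of some constant degree $\Delta\ge4$. Let $\Sigma$ be a Reed–Solomon code of length $\Delta$, codimension $\lfloor\Delta/4\rfloor$ and distance greater than $\Delta/4$.

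Order the edges at each vertex. A labeling $f:V\to\Sigma$ then lets each vertex assign a field element to each of its edges. An edge is *violated* if its endpoints assign different elements. Labelings without violations are called *codewords*. They form a linear space of dimension at least $n\Delta/2-n\Delta/4\ge n$, so there are at least $2^n$ of them.

Call $f$ *good* if it violates at most a fraction $3\zeta$ of the edges. Good labelings form well-separated clusters, a phenomenon also used in [18]. Indeed, suppose that two of them differ on a set $U$ of density $\alpha$. At each vertex of $U$, they differ on at least a quarter of the edges. Each such edge is violated by one of the labelings or has both ends in $U$. By (S) with $i=1$ and $i'=2$,
$$\alpha/4\le6\zeta+\alpha^2+2\lambda\alpha.$$
Since $2\lambda\le1/16$, either $\alpha\ge1/8$ or $\alpha\le96\zeta$. For distinct codewords, the term $6\zeta$ is absent, so $\alpha\ge1/8$.

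Extend the codewords to a maximal family $(f_j)$ of good labelings with pairwise distances at least $1/8$. Every good labeling is within $96\zeta$ of some $f_j$. By (S) and Chebyshev's inequality,
$$\mathbf P(f_j|_t=f_{j'}|_t)\le7(1/p+\lambda)\le14/p\qquad(j\ne j'). \tag{10}$$

*The construction.* Let $Y$ consist of all pairs $(s,\sigma)$ such that $\sigma:s\to\Sigma$ violates no edge inside $s$. Then $|Y|=O(n)$. Since consecutive sizes have bounded ratios, we can achieve $|Y|\le m$ with $n\ge cm$.

For $A\subseteq Y$ and a face $\tau$, put
$$A_\tau=\{\sigma|_\tau:(s,\sigma)\in A,\ s\supseteq\tau\}.$$
Let $\operatorname{cost}(A)$ be the sum of the three expectations of $|A_\tau|$ for random faces of sizes $p$, $\sqrt\ell$ and $\ell$. This is a coverage function.

Let $\Omega$ consist of all $(s,t,h,y)$ with $t\subseteq s$, $h:\Sigma^t\to\{1,\dots,p\}$ and $y\in\{1,\dots,p\}$. The weight of such an element is the probability of $(s,t,h)$ when $s$ is a random face and $t$ and $h$ are uniform. Define
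$$E(A)=\{(s,t,h,h(\sigma|_t)):(s,\sigma)\in A\},\qquad T_j=\{(s,t,h,h(f_j|_t))\},$$
where the unspecified entries range over all possibilities. Each $T_j$ has weight $1$. By (10), intersections have weight at most $15/p\le\delta$. For a codeword $f_j$, let $S_j$ consist of all pairs $(s,f_j|_s)$. Properties 1 and 2 follow.

*Sets of small cost.* Let $\operatorname{cost}(A)\le K_1$, and put
$$J=\{j:\mathbf P(f_j|_t\in A_t)\ge3/4\}.$$
If $J$ contained $K$ indices, then (10) would give $\mathbf E|A_t|\ge3K/4-\binom K2\delta\ge K/2>K_1$. Hence $|J|<K$.

Call $(s,\sigma)\in A$ *explained* if $\operatorname{dist}(\sigma,f_j|_s)\le98\zeta$ for some $j\in J$. Call $s$ *bad* if it carries an unexplained element of $A$. We claim that
$$\mathbf P(s\text{ is bad})\le\sqrt{2\zeta K_1}. \tag{11}$$

Suppose not. For bad $s$, let $F(s)$ be an unexplained assignment. For every other $s$, let $F(s)$ be constant, equal to a new symbol $\bot_s$.

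Choose a random hyperedge, a random $\sqrt\ell$-subset $\tau$ of it, and two independent $\ell$-subsets $s,s'$ of it containing $\tau$. Let $b$ be the probability that $s$ is bad, given the hyperedge and $\tau$. By Cauchy–Schwarz, $F(s)$ and $F(s')$ agree on $\tau$ with probability at least
$$\mathbf E\big[b^2/|A_\tau|\big]\ge(\mathbf Eb)^2/K_1\ge2\zeta,$$
where $0/0=0$. Moreover, $\mathbf P(s\cap s'\ne\tau)\le\ell^2/d\le\zeta$. Thus (T) applies and yields a function $f$.

For a random vertex $v$ of $s$, conditioning on $v$ and the hyperedge gives $\mathbf P(f(v)=\bot_s)\le\binom{d-1}{\ell-1}^{-1}\le\lambda$. Faces that are not bad therefore contribute at most $2\lambda\le\eta/2$ to the conclusion of (T). So there is a set $\mathcal W$ of bad faces, of probability at least $\eta/2$, on which $\operatorname{dist}(F(s),f|_s)\le\zeta$. Replace all new symbols in $f$ by elements of $\Sigma$, which preserves this property.

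We apply (9) three times.

- Inside each $s\in\mathcal W$, at most a fraction $2\zeta$ of the pairs carry an edge violated by $f$. Hence $f$ is good, and lies within $96\zeta$ of some $f_j$.
- Inside each $s\in\mathcal W$, at least a fraction $1-p\zeta$ of the $p$-subsets satisfy $f|_t\in A_t$. Hence $\mathbf P(f_j|_t\in A_t)\ge1-98p\zeta\ge3/4$, so $j\in J$.
- The mean of $\operatorname{dist}(f|_s,f_j|_s)$ over $\mathcal W$ is at most $97\zeta$.

Some $s\in\mathcal W$ therefore has $\operatorname{dist}(F(s),f_j|_s)\le98\zeta$. This contradicts the choice of $F(s)$ and proves (11).

Bad faces contribute weight at most $p\sqrt{2\zeta K_1}$ to $E(A)\setminus T_J$. Each explained element $(s,\sigma)$ contributes at most $98p\zeta\,\mathbf P(s)$, and $\mathbf E|A_s|\le K_1$. Property 3 now follows from (8). ∎

## 6 The Margin VC Dimension of the k-Monotone Choquet Integral

**Theorem 1.** *For every integer $k\ge1$ and every $0<\varepsilon<1$, there is $c>0$ such that the following holds for all sufficiently large $m$. There is a set $\mathcal D\subseteq\{0,1\}^m$ with $|\mathcal D|\ge2^{cm}$ such that, for every $\mathcal P\subseteq\mathcal D$, some $k$-monotone capacity $\mu$ satisfies*
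$$\mathcal C_\mu\ge1-\varepsilon\ \text{ on }\mathcal P,\qquad \mathcal C_\mu=0\ \text{ on }\mathcal D\setminus\mathcal P.$$
*In particular, $VC_\gamma(m,k)=2^{\Theta(m)}$ for every fixed $k$ and every fixed $0<\gamma<1/2$.*

*Proof.* Put
$$K_0=\lceil5(k+1)/\varepsilon\rceil,\qquad \xi=1/K_0,\qquad K_1=K_0+3k,\qquad K=2K_1+1.$$
Choose $\delta\le1/(2K)$ small enough for Proposition 1, and apply Proposition 2. Regard $Y$ as a subset of the $m$ attributes. Let $\mathcal D$ consist of the indicator vectors of the sets $Y\setminus S_j$.

Given $\mathcal P$, let $P$ be the set of indices of the instances *outside* $\mathcal P$. For $A\subseteq Y$, define
$$g(A)=\rho\big(\operatorname{cost}(A)/K_0\big)\,\rho\big(2r_P(E(A))\big) \tag{12}$$
if $\operatorname{cost}(A)\le K_1$, and $g(A)=0$ otherwise.

We check that $g$ is $k$-decreasing. Let $|I|\le k$. If $\operatorname{cost}(A)\ge K_0$, then $g$ vanishes on all supersets of $A$, so $\Delta_Ig(A)=0$. Otherwise, $\operatorname{cost}(A\cup I)\le K_1$ by subadditivity. Then $E(A\cup I)$ is admissible, and (12) holds on all subsets of $A\cup I$. Rules (R1)–(R3) give the required sign.

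We have $0<g(\emptyset)\le1$. For large $m$, the set $E(Y)$ contains more than $K$ whole regions and is not admissible, so $g(Y)=0$. Consequently,
$$\mu(A)=g(Y\setminus A)/g(\emptyset)$$
is a $k$-monotone capacity on all $m$ attributes.

If $j\in P$, then $2r_P(T_j)\ge1$, so $\mu(Y\setminus S_j)=0$. If $j\notin P$, then
$$\mu(Y\setminus S_j)\ge(1-3/K_0)^{k+1}(1-2/K_0)^{k+1}\ge1-\varepsilon.$$
For the last assertion, take $\varepsilon=1-2\gamma$ and $\beta=\gamma$, and recall the upper bound $2^m$. ∎

*Remark 1.* The dual capacity $A\mapsto1-\mu(X\setminus A)$ is $k$-alternating. Its values on the sets $S_j$ are either $1$ or at most $\varepsilon$, in any pattern. For fixed $k$, any encoding that approximates all values of every $k$-alternating capacity within a fixed factor therefore needs $2^{\Omega(m)}$ bits. Coverage functions, in contrast, have sketches of polynomial size [6].

We now let the order grow with $m$.

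**Theorem 2.** *There is an absolute constant $C$ such that, for $1\le k\le m$ and $0<\gamma<1/2$,*
$$VC_\gamma(m,k)\le m\,\gamma^{-Cm/k}. \tag{13}$$
*If $\gamma\le e^{-33k}$, then*
$$VC_\gamma(m,k)\ge(2^{m/6}-2)/(m+1). \tag{14}$$
*Hence, for $k=k(m)$, the dimension is bounded by a polynomial in $m$ and $1/\gamma$ if and only if $k=\Omega(m)$.*

*Proof.* For (13), we extrapolate from a random sample of the attributes. The functional used is a form of the Poisson-smoothed estimator of [19], and the approach is related to lossy population recovery [20, 21].

Put
$$\lambda=2\ln(14/\gamma),\qquad p=\max\{k/(8m),\,64\lambda/k\}.$$
If $p>1/3$, then $\lambda>k/192$, and (13) follows from the bound $2^m$. So assume $p\le1/3$. Then $k\ge192\lambda$ and $(k-1)p\ge32\lambda$.

*Extrapolation.* Fix a $k$-monotone capacity $\mu$ and a set $S\subseteq X$. Let $S_z$ contain each element of $S$ independently with probability $z$, and put $G(z)=\mathbf E\,\mu(X\setminus S_z)$. This polynomial satisfies $G(0)=1$ and $(-1)^iG^{(i)}\ge0$ on $[0,1]$ for $0\le i\le k$. Taylor's formula at $1$ gives, on $[0,1]$,
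$$G(z)=\sum_{i<k}b_i(1-z)^i+\int_0^1(1-z/s)_+^{k-1}\,d\sigma(s),$$
where the $b_i$ and the measure $\sigma$ are nonnegative with total mass $1$. The Taylor polynomial of $G$ of degree $k-1$ at $p$ is
$$\widetilde G(z)=\sum_{i<k}b_i(1-z)^i+\int_p^1(1-z/s)^{k-1}\,d\sigma(s).$$

For a polynomial $q$, define
$$\Phi(q)=\operatorname*{Res}_{z=p}\frac{q(z)H(z)}{1-z},\qquad H(z)=\exp\Big(\frac\lambda{z-p}-\frac\lambda{1-p}\Big).$$
Consider the circle with diameter $[0,D]$, where $D>p$ and $D\ne1$. On it, $\operatorname{Re}\frac1{z-p}\le\frac1{D-p}$, and
$$\frac1{2\pi\mathrm i}\oint\frac{q(z)H(z)}{1-z}\,dz=\Phi(q)-q(1)\,\mathbb I(D>1). \tag{15}$$

For $q=(1-z)^i$, take $D=2$. This gives $|\Phi(q)-q(1)|\le e^{-\lambda/2}$.

For $q=(1-z/s)^{k-1}$ with $p\le s\le1$, take $D=5s/4$ if $s\le2/3$, and $D=7s/4$ otherwise. On this circle,
$$|1-z|\ge\frac16,\qquad |1-z/s|^2\le1-\frac{\operatorname{Re}z}{4s},\qquad \operatorname{Re}\frac1{z-p}\le\frac4s.$$
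Where $\operatorname{Re}z\le p$, we have $|q|\le1$ and $|H|\le e^{-\lambda}$. Elsewhere,
$$|qH|\le\exp\Big(-\frac{(k-1)p}{8s}+\frac{4\lambda}s-\lambda\Big)\le e^{-\lambda}.$$
Thus $|\Phi(q)|\le6e^{-\lambda}+2^{1-k}\le7e^{-\lambda}$. Since $b_0=\mu(X\setminus S)$, we conclude that
$$|\Phi(\widetilde G)-\mu(X\setminus S)|\le7e^{-\lambda/2}=\gamma/2. \tag{16}$$

*A linear representation.* Let $U$ contain each attribute independently with probability $p$. Möbius inversion gives
$$\mu(X\setminus(S\cap U))=\sum_{R\subseteq U}\Delta_R\mu(X\setminus U)\,\mathbb I(R\cap S=\emptyset).$$
If $|U|\le k$, the coefficients are nonnegative and sum to $1$. In general, their absolute values sum to at most $3^{|U|}$. Let $\nu(R)$ be the expected coefficient of $R$. Then
$$\|\nu\|_1\le1+3^{-k}\,\mathbf E\,9^{|U|}\le1+e^{8pm-k}\le2e^{512\lambda m/k}.$$

For $0\le z\le p$, the sets $S_z$ and $S_{z/p}\cap U$ have the same distribution. Hence $G(z)=\sum_R\nu(R)(1-z/p)^{|R\cap S|}$, and
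$$\Phi(\widetilde G)=\sum_R\nu(R)\,\alpha(|R\cap S|),\qquad \alpha(i)=\mathbb I(i<k)\,\Phi\big((1-z/p)^i\big).$$
Taking $D=2p$ in (15) shows that $|\alpha(i)|\le e^{\lambda/p}\le e^{8\lambda m/k}$.

By (2) and (16), there are functions $\phi_R$, independent of $\mu$ and bounded in absolute value by $e^{8\lambda m/k}$, such that $|\mathcal C_\mu-\sum_R\nu(R)\phi_R|\le\gamma/2$. If $\boldsymbol x_1,\dots,\boldsymbol x_N$ are $\gamma$-shattered, then every choice of signs $\epsilon_i$ satisfies
$$\frac{N\gamma}2\le2e^{512\lambda m/k}\max_R\Big|\sum_i\epsilon_i\phi_R(\boldsymbol x_i)\Big|+\Big|\sum_i\epsilon_i\Big|.$$
Average over the signs. The standard bound for the maximum of $2^{m+1}$ Rademacher sums gives
$$N\gamma/2\le2e^{520\lambda m/k}\sqrt{2N(m+1)}+\sqrt N,$$
which implies (13).

*The lower bound.* We perturb a smooth function, as is done for submodular functions in [22]. By the Gilbert–Varshamov argument, there are at least $2^{m/6}$ binary vectors at pairwise relative distance greater than $1/4$, including $\boldsymbol0$ and $\boldsymbol1$. Discard these two, and let $\mathcal D$ be a largest class of equal Hamming weight among the rest.

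Let $\psi$ be the tail function of a sum of $k+1$ independent uniform variables on $[0,1/(8(k+1))]$. It is $C^k$, equals $1$ at $0$, and vanishes from $1/8$ on. It also satisfies $|\psi^{(i)}|\le L^i$ for $i\le k$, where $L=16(k+1)$. For $\mathcal P\subseteq\mathcal D$, define on $[0,1]^m$
$$F(w)=e^{-L}\Big(e^{L\sum_aw_a/m}+\sum_{\boldsymbol x\in\mathcal P}\psi\big(\|w-\boldsymbol x\|_1/m\big)\Big).$$
The distances are affine on the cube, and the terms of the sum have disjoint supports. Thus $\partial_IF\ge0$ for $1\le|I|\le k$. The restriction of $(F-e^{-L})/(1-e^{-L})$ to $\{0,1\}^m$ is a $k$-monotone capacity. It separates $\mathcal P$ from $\mathcal D\setminus\mathcal P$ with margin at least $e^{-L}/2\ge e^{-33k}$. This proves (14).

If $k=\Omega(m)$, then (13) is a polynomial bound. Conversely, comparing a polynomial bound with (14) at $\gamma=e^{-33k}$ gives $m=O(k+\log m)$, so $k=\Omega(m)$. ∎

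## 7 Concluding Remarks

The exponential flexibility found in [3] survives every fixed order of monotonicity, even when the two classes are pushed almost to the ends of the scale. A bound polynomial in $m$ and $1/\gamma$ requires an order proportional to the number of attributes. These are worst-case statements, and they do not exclude better behavior under particular distributions.

The constant $c$ supplied by the proof of Theorem 1 is very small. By (13), the best possible constant is $O(1/k)$ at any fixed margin, but its true order remains open. So does the growth of the dimension at a fixed margin when $k$ tends to infinity more slowly than $m$.
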